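\documentclass{article}
\usepackage{amsmath}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Avoiding Deadlocks via Minimal Closed Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Items that follow fixed simple routes in a network with finite buffers may block one another for good. The Deadlock Safety Problem asks whether a given state is {\em safe}, i.e., whether the moves can be ordered so that every item arrives. Oriolo and Russo Russo proved that a {\em wise} state, one whose buffers of size one are all empty, is safe if it has no {\em weak deadlock set}. They also proved that this condition is necessary on trees, and that it can be tested in polynomial time.

We give short, self-contained proofs of these results. For sufficiency, we take a minimal set of vertices that holds an item and contains the next stop of every item it holds. A single intersection shows that advancing an item inside this set creates no weak deadlock set. For necessity on trees, a count of first departures shows that some item would have to turn back.
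\end{abstract}

\section{Introduction}\label{intro}

Items that share a network with limited storage are in a deadlock when each of them waits for space held by the others. This happens to processes in a computer~\cite{coffman,holt}, to packets in a communication network~\cite{arbib,blazewicz}, to jobs in a factory~\cite{esw,reveliotis} and to trains on a railway~\cite{luteberget}.

To avoid deadlocks without forbidding harmless moves, one has to solve the {\em Deadlock Safety Problem}~\cite{arbib}. Every vertex $v$ of a network has room for $b(v)$ items, and every item must follow a prescribed simple route. The question is whether all the items can still be delivered. If so, the state is {\em safe}, and otherwise it is {\em bound to deadlock}.

The problem is \textsc{np}-hard in general~\cite{arbib} and polynomial when $b\geq 2$~\cite{blazewicz}, so the difficulty comes from the buffers of size one. Oriolo and Russo Russo~\cite{orr} call a state {\em wise} if all such buffers are empty. They introduce {\em weak deadlock sets}: sets of full vertices whose items, once the empty buffers of size one are skipped, all head for the set itself. They prove the following.
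\begin{itemize}
\item[(A)] On any network, a wise state with no weak deadlock set is safe.
\item[(B)] On a tree, any state with a weak deadlock set is bound to deadlock.
\item[(C)] The existence of a weak deadlock set can be decided in polynomial time.
\end{itemize}
This solves the problem for wise states on trees. They also extend this solution to states on trees where buffers of size one are occupied only at leaves.

\smallskip
{\bf Our contribution.}
We give simpler proofs of all these results, and our proofs use no result from the literature.

The difficulty in (A) is to find an item that can advance without creating a weak deadlock set. The proof in~\cite{orr} tries one item, analyzes the outcome by cases, and in the bad case starts again with another item. We read a good item directly off the current state. Call a set of vertices {\em closed} if it contains the next stop of every item it holds, and let $S$ be a minimal closed set that holds an item. Then some item can advance inside $S$, and {\em any} such item will do: a new weak deadlock set would meet $S$ in a smaller closed set that holds an item. There is no case analysis and no second attempt, and the same proof covers occupied leaves.

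The proof of (B) in~\cite{orr} takes a minimum counterexample, removes items from it, and rebuilds a weak deadlock set on one side of a cut after a move. We replace this induction with the fact that a forest has fewer edges than vertices.

\smallskip
Definitions and two examples complete this section. Section~\ref{literature} reviews the literature, and Section~\ref{large} looks at the earlier argument more closely. Section~\ref{wds} proves (B) and (C). Section~\ref{ws} proves (A) and the characterization on trees. Section~\ref{conclusion} contains some final remarks.

\subsection{Definitions}

The model is that of~\cite{orr}. We are given a finite undirected graph $G(V,E)$ and, for each $v\in V$, a positive integer $b(v)$, the {\em size} of $v$. The {\em inner} vertices of a path are those other than its two ends.

\begin{definition}[State]
A state $(\sigma,{\cal R})$ places $\sigma(v)\leq b(v)$ items at each vertex $v$. Each item has a {\em route}, a simple path with at least one edge from its position to its {\em destination}, and ${\cal R}$ is the multiset of the routes.
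\end{definition}

A vertex $v$ is {\em full} if $\sigma(v)=b(v)$, {\em free} if $\sigma(v)<b(v)$, and {\em empty} if $\sigma(v)=0$. A set of vertices {\em holds} the items placed at its vertices.

\begin{definition}[Feasible Move]
The {\em follower} of an item is the second vertex of its route. If the follower is free, a feasible move takes the item there and deletes the first vertex of its route. An item that reaches its destination is {\em delivered} and disappears.
\end{definition}

Note that even the last move of an item needs a free slot. The {\em potential} of a state is the total number of edges of its routes, and every move lowers it by one.

\begin{definition}[Safe State]
A state is safe if some sequence of feasible moves delivers all its items. Otherwise it is bound to deadlock.
\end{definition}

A {\em strong deadlock set} is a non-empty set of full vertices that contains the follower of every item it holds. In~\cite{orr}, being bound to deadlock is defined by asking that every maximal sequence of feasible moves end in a state with such a set. The two definitions agree. Indeed, a maximal sequence is finite, and it ends either with no items or with items whose followers form a strong deadlock set.

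\medskip\noindent
{\bf The Deadlock Safety Problem} (\textsc{dsp}). {\bf Given} $G$, $b$ and a state $(\sigma,{\cal R})$, {\bf decide} whether the state is safe.

\subsection{Examples}

\begin{example}\label{line}
Let $G$ be the path $(A,B,X,C)$, where $X$ has size one and the other vertices have size two. There is one item with route $(A,B,X,C)$, one with route $(B,X,C)$, and two with route $(C,X,B,A)$. The state is safe: deliver the items one at a time, starting with those at $C$. However, we will see that the feasible move from $A$ to $B$ leads to a state that is bound to deadlock.
\end{example}

\begin{example}[from~\cite{orr}]\label{ring}
Let $G$ be a cycle on six vertices whose sizes alternate between two and one. Each vertex of size two holds two items, which must travel two steps clockwise. The state is safe. Move one item by one step. The two items heading for the vertex it has left can now be delivered, then the two heading for the vertex just emptied, and then the last two.
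\end{example}

\section{Related literature}\label{literature}

{\bf Complexity results.}
Arbib, Italiano and Panconesi~\cite{arbib} show that \textsc{dsp} is \textsc{np}-hard on grids with $b=1$ and on trees with $b\leq 3$. B{\l}a\.zewicz et al.~\cite{blazewicz} solve the case $b\geq 2$, and this result also appears in Reveliotis, Lawley and Ferreira~\cite{reveliotis}. For the content of these three papers we rely on the account in~\cite{orr}.

\smallskip
{\bf Variants.}
The closest short argument we know is due to Eggermont, Schrijver and Woeginger~\cite[Theorem 3.2]{esw}. It concerns open shops, where a job may visit its machines in any order. Supposing that every move creates a blocking set, they choose a move for which this set is smallest, and then find a second move with a smaller one. Their comparison uses the fact that the set of machines a job waits for can only shrink. This fails for fixed routes, where a move gives the item a new follower. Lin et al.~\cite{lin} treat first-in first-out buffers of size at least two, and show that a move rejected by a look-ahead test can be replaced by another one.

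\smallskip
{\bf Tools.}
Wise followers, weak deadlock sets and the induction on the potential are taken from~\cite{orr}. An extremal choice was already used in~\cite{esw}. Our minimal closed sets are relatives of the {\em knots} of deadlock detection, and the test in Section~\ref{recognize} is the usual graph reduction; for both, see Holt~\cite{holt}. Intersecting a minimal closed set with another closed set is a standard device. The count in Theorem~\ref{tree} is the folklore fact that, if every vertex of a finite forest points to a neighbor, then two vertices point to each other.

\section{The case with buffers of size at least 2}\label{large}

Statement (A) generalizes the following theorem. We do not use it, and will recover it as a special case.

\begin{theorem}[\cite{blazewicz}]\label{classic}
If $b\geq 2$, a state is safe if and only if it has no strong deadlock set, and this can be decided in polynomial time.
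\end{theorem}

The proof of (A) in~\cite{orr} adapts the proof of this theorem. It first rephrases the absence of weak deadlock sets as a domination property in the transitive closure of an auxiliary digraph. It then advances an arbitrary item to a free vertex $v$ and tracks the changes in the digraph. The cases depend on whether $v$ becomes full and, if it does, on which free vertices it can reach. In the last case the advance is withdrawn, a cycle through $v$ is extracted, and the analysis is repeated for the predecessor of $v$ on that cycle.

Thus this proof, like those in~\cite{esw,lin}, obtains one move from the failure of another. Lemma~\ref{step} below makes a single advance, chosen in the current state, and never asks where the advanced item goes next.

\section{Weak deadlock sets}\label{wds}

The next two definitions restate those in~\cite{orr}. In this section the state is arbitrary.

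\begin{definition}[Wise Follower]
The wise follower of an item is the first vertex of its route, after its position, that is its destination or is not an empty vertex of size one.
\end{definition}

For $S\subseteq V$, let $N(S)$ be the set of the wise followers of the items held by $S$. We say that $S$ is {\em closed} if $N(S)\subseteq S$.

\begin{definition}[Weak Deadlock Set]
A weak deadlock set is a non-empty closed set of full vertices.
\end{definition}

In Example~\ref{line}, the move from $A$ to $B$ turns $\{B,C\}$ into a weak deadlock set. In Example~\ref{ring}, the three full vertices form a weak deadlock set although the state is safe. The latter cannot happen on a tree.

\begin{theorem}[{\cite[Theorem 2]{orr}}]\label{tree}
If $G$ is a tree, then every state with a weak deadlock set is bound to deadlock.
\end{theorem}

\begin{proof}
Let $Q$ be a weak deadlock set. The {\em leg} of an item held by $Q$ is the part of its route up to its wise follower, all taken in the given state. The ends of a leg are in $Q$ and its inner vertices have size one. Suppose that some sequence of feasible moves delivers all the items, and {\em mark} the moves that these items make along their own legs. Let $U$ be the set of vertices from which a marked move departs. It contains $Q$ and all inner vertices of legs, so every marked move has both ends in $U$.

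For each vertex of $U$, select the first marked move that departs from it. These $|U|$ moves use edges of the forest $G[U]$, which has fewer than $|U|$ edges. So two of them use the same edge, in opposite directions: say $u\to v$, made by an item $x$, and later $v\to u$.

When $x$ enters $v$, no marked move has yet departed from $v$. Hence $v\notin Q$, for otherwise $v$ would still hold all its initial items and be full. So $v$ is an inner vertex of the leg of $x$, and $b(v)=1$. The next departure from $v$ is therefore made by $x$ and is marked, so it is the selected move $v\to u$. Then the route of $x$ contains $u,v,u$ and is not simple, a contradiction.
\end{proof}

\subsection{Recognizing weak deadlock sets}\label{recognize}

\begin{lemma}\label{test}
One can decide in polynomial time whether a state has a weak deadlock set.
\end{lemma}

\begin{proof}
Start with the set $F$ of all full vertices. While some vertex of $F$ holds an item whose wise follower is outside $F$, delete that vertex from $F$. There are at most $|V|$ deletions. Every weak deadlock set stays inside $F$ throughout, and the final $F$ is closed. So a weak deadlock set exists if and only if the final $F$ is non-empty.
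\end{proof}

\section{Wise States}\label{ws}

To cover occupied leaves at the same time, we slightly relax the notion of wise state.

\begin{definition}[Wise and Almost Wise State]
A state is {\em wise} if every vertex of size one is empty. It is {\em almost wise} if every vertex of size one that is an inner vertex of some route is empty.
\end{definition}

In an almost wise state, the wise follower of an item depends only on its route: it is the first vertex after its position that is its destination or has size at least two. If this vertex $v$ is free, we can {\em advance} the item to $v$ by feasible moves, since the vertices in between are empty. The item then either disappears or stays at $v$, and in the latter case $b(v)\geq 2$. So the new state is almost wise, and all other items keep their positions and their wise followers.

\begin{lemma}\label{step}
Consider an almost wise state with at least one item and no weak deadlock set. Let $S$ be inclusion-wise minimal among the closed sets that hold an item. Then $S$ holds an item whose wise follower is free, and advancing any such item gives a state with no weak deadlock set.
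\end{lemma}

\begin{proof}
The set $S$ exists because $V$ is closed. From $N(S)\subseteq S$ we get $N(N(S))\subseteq N(S)$, so $N(S)$ is a non-empty closed set. It is not a weak deadlock set, so it contains a free vertex. This proves the first claim.

Advance an item from $u\in S$ to its free wise follower $v\in S$, and suppose that the new state has a weak deadlock set $Q$. As $u$ is now free, $u\notin Q$. So $Q$ has lost no item, and it was closed in the old state too. It was not a weak deadlock set then, so the advance has filled one of its vertices, which can only be $v$. Thus the item has stayed at $v$, which gives $b(v)\geq 2$, and $v$ held $b(v)-1\geq 1$ items in the old state. In that state $S\cap Q$ is closed, being an intersection of closed sets, and it holds an item at $v$ but misses $u$. This contradicts the minimality of $S$.
\end{proof}

Such an advance can be found in polynomial time. For each non-empty vertex, compute by graph search the least closed set containing it, and let $S$ be a smallest of these sets. In Example~\ref{line} we get $S=\{B,C\}$, which excludes the bad move from $A$.

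The main theorem of~\cite{orr}, Theorem 3 there, follows at once.

\begin{theorem}\label{main}
Consider an instance of \textsc{dsp}, on any network, whose state is wise or almost wise. One can decide in polynomial time whether the state has a weak deadlock set. If it has none, then it is safe.
\end{theorem}

\begin{proof}
The first claim is Lemma~\ref{test}. For the second, apply Lemma~\ref{step} as long as an item is left. Each advance lowers the potential and gives an almost wise state with no weak deadlock set, so all the items are eventually delivered.
\end{proof}

When $b\geq 2$, every state is wise and weak deadlock sets are the same as strong ones. The items held by a strong deadlock set can never move, so Theorem~\ref{classic} follows. On trees we obtain Theorems 4 and 5 of~\cite{orr}.

\begin{theorem}\label{iff}
Let $G$ be a tree and let the state be almost wise. This holds in particular if it is wise, or if $\sigma(v)=b(v)=1$ only at leaves. Then the state is bound to deadlock if and only if it has a weak deadlock set, and this can be decided in polynomial time.
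\end{theorem}

\begin{proof}
A leaf is never an inner vertex of a simple path, so the states mentioned are almost wise. Now combine Theorems~\ref{tree} and~\ref{main}.
\end{proof}

\section{Concluding Remarks}\label{conclusion}

The proof of Lemma~\ref{step} shows why size two is the threshold: a vertex of size at least two that is filled by one arrival already held an item. We end with two side remarks, on which nothing above depends.

\begin{remark}
The theorems of~\cite{orr} are stated for simple routes, with a remark that this assumption can be dropped. For wise states, our proof of Theorem~\ref{main} does apply to walks. Take as wise follower the first entry after the initial one that is the last entry or has size at least two; if $u=v$ in Lemma~\ref{step}, then $u$ was free and remains free. Theorem~\ref{tree}, however, fails for walks. Take a star with center $X$ and leaves $A,B,Y$, where $A,B$ have size two and $X,Y$ have size one. Give two items the route $(A,X,Y,X,B)$ and two the route $(B,X,A)$. Then $\{A,B\}$ is a weak deadlock set. Yet after one item is parked at $Y$, we can deliver the items at $B$ and then the other two.
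\end{remark}

\begin{remark}
The third question in~\cite{orr} asks for a description of polynomial length of a sequence that delivers all the items, when identical items are given by their multiplicity. For almost wise states with no weak deadlock set, there is one: at most $2|V|^2$ moves lead to a state with no full vertex, from which the items can be delivered one at a time in any order.

Indeed, the test of Lemma~\ref{test} deletes each full vertex on account of one item, its {\em witness}. At each $v$ with $b(v)\geq 2$, set aside $\min\{\sigma(v),b(v)-2\}$ items, none of them a witness, together with their slots. The remaining instance is almost wise and has the same full vertices and the same vertices of size one. So the same deletions show that it has no weak deadlock set. It has at most two items per vertex, and by Theorem~\ref{main} they can be delivered, which takes at most $2|V|^2$ moves. In the original instance these moves are feasible and leave only the items set aside, which fill no buffer.
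\end{remark}

We do not address that question for other safe states. Nor do we address the first two questions in~\cite{orr}, on the complexity of \textsc{dsp} for arbitrary states on lines and on trees with $b\leq 2$.

\end{document}
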